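\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dom}{\mathbf{dom}}
\newcommand{\prox}{\mathbf{prox}}

\begin{document}
\title{On the last iterate of the proximal subgradient splitting method:\\
the dual solution determines the exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We find the sharp convergence exponent of the function values generated by
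the Proximal Subgradient Splitting Method with Polyak stepsizes, applied to the sum
$f+g$ of two nonsmooth convex functions on a Hilbert space. Let $\gamma\in(0,2)$ be the
relaxation parameter, $L$ a bound on the subgradients of $f$, and $\mu$ the least norm
of a solution of the dual problem. If $f$ and $g$ have no common minimizer, that is, if
$\mu>0$, then the error at the $k$-th iterate is at most $k^{-\theta+o(1)}$, where
$$\theta=\frac12-\frac{\gamma}{4}\left(1-\frac{\mu^2}{L^2}\right).$$
This exponent is optimal for all values of the parameters, and no rate exists when
$\mu=0$. In particular, for Polyak's classical projected subgradient method with an
essential constraint, the exponent is $\frac14(1+\mu^2/L^2)$, where $\mu$ is the size of
the Lagrange multiplier.

\bigskip
\noindent{\bf Keywords:} Last iterate; Polyak stepsize; Proximal subgradient splitting;
Fenchel duality; Lower bounds.

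\medskip
\noindent{\bf Mathematics Subject Classification:} 65K05, 90C25, 90C60.
\end{abstract}

\section{Introduction}

This paper concerns the speed at which a forward-backward iteration solves the problem
\begin{equation}\label{prob}
\min\, f(x)+g(x)\;\mbox{ s.t. }\;x\in\HH,
\end{equation}
where $\HH$ is a real Hilbert space and $f,g:\HH\to\RR\cup\{+\infty\}$ are proper, lower
semicontinuous and convex, with no differentiability assumed. Constrained problems,
where $g=\delta_X$ is the indicator function of a closed convex set $X$, and problems
regularized by a norm are the standard examples. We write $s_*$ for the optimal value,
$S_*$ for the solution set, and $\Delta(x):=(f+g)(x)-s_*$ for the error at $x$.

The {\em Proximal Subgradient Splitting (PSS) Method} of Bello Cruz \cite{BC} is the
iteration
\begin{equation}\label{iter}
x^{k+1}=\prox_{\alpha_k g}(x^k-\alpha_k u^k),\qquad u^k\in\partial f(x^k),
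\end{equation}
where $\prox_{\alpha g}:=({\rm Id}+\alpha\partial g)^{-1}$. Put
$\Delta_k:=\Delta(x^k)$. For problems with known optimal value, \cite{BC} proposes the
stepsizes
\begin{equation}\label{step}
\alpha_k=\gamma_k\frac{\Delta_k}{(\|u^k\|+\|w^k\|)^2},\qquad w^k\in\partial g(x^k),
\qquad 0<\underline\gamma\le\gamma_k\le\gamma<2 .
\end{equation}
With $g=\delta_X$ and $w^k=0$ this is the projected subgradient method of Polyak
\cite{Polyak}. Corollary 2.11 of \cite{BC} gives weak convergence of the iterates and
\begin{equation}\label{liminf}
\liminf_{k\to\infty}\sqrt{k+1}\;\Delta_k=0 .
\end{equation}
The errors are not monotone, so \eqref{liminf} only describes a subsequence.

The denominator in \eqref{step} looks wasteful. The basic estimate of the method
\cite[Lemma 2.1]{BC} involves $\|u^k+w^k\|$, and \eqref{step} ignores all cancellation
between the two subgradients. The loss is largest when $f$ and $g$ pull strongly in
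opposite directions at a solution $x_*$. The strength of this pull is measured by
\begin{equation}\label{mu}
\mu:=\min\left\{\|u\| : u\in\partial f(x_*),\ -u\in\partial g(x_*)\right\},
\end{equation}
the least norm of a solution of the Fenchel dual of \eqref{prob}. Thus we ask:
{\em at what rate does the whole sequence $(\Delta_k)_{k\in\NN}$ converge, and does the
conflict between $f$ and $g$ help or hurt?}

We show that it helps, and that it changes the exponent. If $L$ bounds the subgradients
of $f$, define
\begin{equation}\label{theta}
\theta(m):=\frac12-\frac{\gamma}{4}\left(1-\frac{m^2}{L^2}\right),\qquad 0\le m\le L .
\end{equation}
When $\mu>0$ we prove that $\Delta_k\le k^{-\theta(\mu)+o(1)}$, and that
$\Delta_k=o(k^{-\theta(\mu)})$ under an attainment condition (Theorem~\ref{upper}). Both
follow from a nonasymptotic estimate whose constant does not involve the dimension. We
also prove matching lower bounds (Theorem~\ref{lower}). The rate disappears if $\mu=0$.
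It also disappears if the denominator of \eqref{step} is replaced by $\|u^k+w^k\|^2$
(Remark~\ref{rem-den}).

For stepsizes fixed in advance, the last iterate has been studied extensively. With the
usual schedules it loses a logarithmic factor against the best iterate; see
\cite{SZ,HLPR,ZG1}, and \cite{LRVZ} for the proximal iteration \eqref{iter}. For
constant stepsizes this factor is absent in fixed dimension \cite{BCCP}. The work
closest to ours is that of Zamani and Glineur \cite{ZG2} on Polyak's method with
$\gamma_k\equiv1$. They state a last-iterate bound of order $N^{-1/4}$ after $N$ steps
and give an example of that order. The value $1/4$ is the limit of our exponent for
$\gamma=1$ as $\mu\downarrow0$, and every problem with $\mu>0$ has a strictly larger
exponent. (At $\mu=0$ itself, such a bound needs an additional hypothesis; see
Remark~\ref{rem-zero}.) Lee \cite{Lee} has recently found a different benefit of the
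projection in Polyak's method, namely that it can compensate for a wrong target value.
To our knowledge, no earlier last-iterate exponent depends on the dual solution.

We borrow three ideas. The use of past iterates as comparison points comes from
\cite{SZ}, and its refinement to running convex combinations from \cite{ZG1}. Last
visits to the levels of the objective are used in \cite{BCCP}. The polyhedral function
in Lemma~\ref{block} is of the same type as the example in \cite{ZG2}. The new
ingredients are Lemmas~\ref{average} and~\ref{key}. The first shows that, on average
over any long window, the backward step removes a fixed fraction of the error made by
the forward step. The second turns this averaged gain into a gain at the last iterate
with no loss in the exponent, although the stepsizes depend on the errors and may
fluctuate widely.

The rest of this section lists the hypotheses. Section~\ref{sec2} contains the basic
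inequality, followed by the upper and the lower bounds. Section~\ref{sec3} discusses
the scope of the results.

\subsection{Assumptions and Preliminaries}

Our notation follows \cite{BaC}, and $\mathbb B[x;r]$ is the closed ball of center $x$
and radius $r$. We suppose that $S_*\neq\emptyset$, fix $x_*\in S_*$ and a starting point
$x^0\in\dom(g)$, and put $R:=\|x^0-x_*\|$. The following hypotheses are always in force.

\medskip
\noindent\;{\bf A1.} $f$ is finite and continuous at every point of $\dom(g)$, and there
is $L>0$ such that $\partial f(x)\subseteq\mathbb B[0;L]$ for all
$x\in\dom(g)\cap\mathbb B[x_*;R]$.

\smallskip
\noindent\;{\bf A2.} There is $\rho\ge0$ such that
$\partial g(x)\cap\mathbb B[0;\rho]\ne\emptyset$ for all $x\in\dom(g)$.

\medskip
\noindent These are the hypotheses of \cite{BC}, with continuity added so that the sum
rule applies. That rule says that $\partial(\phi+\psi)=\partial\phi+\partial\psi$ for
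proper lower semicontinuous convex functions, one of which is finite and continuous at
a point of the domain of the other \cite[Chapter 16]{BaC}. Hence the closed convex set
in \eqref{mu} is nonempty, and $\mu\le L$.

We access $\mu$ through its standard description as an exact penalty parameter.

\begin{definition}
A number $m>0$ is called admissible if there exist $\hat y\neq\hat z$ in $\HH$ with
\begin{equation}\label{adm}
f(\hat y)+g(\hat z)+m\|\hat y-\hat z\|\le s_* .
\end{equation}
\end{definition}

\begin{fact}\label{fact}
Every $m\in(0,\mu)$ is admissible, and no $m>\mu$ is. Consequently $\mu$ does not depend
on the choice of $x_*$, and $\mu=0$ if and only if $f$ and $g$ have a common minimizer.
\end{fact}
\begin{proof}
If $u$ attains the minimum in \eqref{mu}, then
$f(y)+g(z)\ge s_*+\la u,y-z\ra\ge s_*-\mu\|y-z\|$ for all $y,z$. So no $m>\mu$ is
admissible. If $m>0$ is not admissible, then $(x_*,x_*)$ minimizes
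$(y,z)\mapsto f(y)+g(z)+m\|y-z\|$. The sum rule gives $u\in\partial f(x_*)$ with
$-u\in\partial g(x_*)$ and $\|u\|\le m$, so $m\ge\mu$. The last assertions follow, since
admissibility does not refer to $x_*$ and a common minimizer belongs to $S_*$.
\end{proof}

For example, let $g=\delta_X$ with $X=\{x: c(x)\le0\}$, where $c$ is convex,
differentiable and negative somewhere. Then $\mu=\lambda_*\|\nabla c(x_*)\|$, where
$\lambda_*$ is the least Lagrange multiplier. If $g=\lambda\|\cdot\|$ with $\lambda>0$
and $x_*\ne0$, then $\mu=\lambda$, and the pair $(\hat y,\hat z)=(x_*,0)$ shows that
$\mu$ itself is admissible.

\section{The Last Iterate of the Proximal Subgradient Splitting Method}\label{sec2}

We analyze the following algorithm.

\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
{\bf PSS Method with Polyak stepsizes}

\smallskip
{\bf Initialization Step.} Choose $x^0\in\dom(g)$.

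\smallskip
{\bf Stop Criterion.} Stop if $\Delta_k=0$.

\smallskip
{\bf Iterative Step.} Choose $u^k\in\partial f(x^k)$,
$w^k\in\partial g(x^k)\cap\mathbb B[0;\rho]$ and $\gamma_k\in[\underline\gamma,\gamma]$.
Compute $\alpha_k$ by \eqref{step} and $x^{k+1}$ by \eqref{iter}.
\end{minipage}}\end{center}

\noindent Write $\nu_k:=\|u^k\|+\|w^k\|$. If $\Delta_k>0$ then $\nu_k>0$, so the step is
well defined. We assume that the method does not stop; otherwise the nonasymptotic
estimates below hold, with the same proofs, up to the stopping time. By \eqref{iter},
$$
v^k:=\frac{x^k-x^{k+1}}{\alpha_k}-u^k\in\partial g(x^{k+1}).
$$
We shall keep track of the quantities
\begin{equation}\label{Qq}
Q_k:=\|u^k\|^2-\|v^k\|^2+\frac{2}{\alpha_k}\left[g(x^k)-g(x^{k+1})\right],
\qquad q_k:=1-\frac{\gamma\,Q_k}{2\nu_k^2},\qquad \underline q:=1-\frac\gamma2 .
\end{equation}
Our first lemma refines \cite[Lemma 2.1]{BC}. It retains $Q_k$, and it compares $f$ and
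$g$ at two different points.

\begin{lemma}\label{basic}
For all $k\in\NN$,
\begin{equation}\label{Qbounds}
\alpha_k^{-2}\|x^{k+1}-x^k\|^2\le Q_k\le\|u^k+w^k\|^2\le\nu_k^2,
\end{equation}
so that $\underline q\le q_k\le 1$. Moreover, for all $y\in\dom(f)$ and $z\in\dom(g)$,
\begin{equation}\label{two}
\tfrac12\|x^{k+1}-y\|^2\le\tfrac12\|x^k-y\|^2
-\alpha_k\left[q_k\Delta_k+s_*-f(y)-g(z)-\|v^k\|\,\|y-z\|\right].
\end{equation}
\end{lemma}
\begin{proof}
Expanding the squared norms of the two sides of
$x^{k+1}-y+\alpha_kv^k=x^k-y-\alpha_ku^k$ gives
$$
\|x^{k+1}-y\|^2=\|x^k-y\|^2-2\alpha_k\la u^k,x^k-y\ra-2\alpha_k\la v^k,x^{k+1}-y\ra
+\alpha_k^2\left(\|u^k\|^2-\|v^k\|^2\right).
$$
We have $\la u^k,x^k-y\ra\ge f(x^k)-f(y)$ and
$\la v^k,x^{k+1}-y\ra\ge g(x^{k+1})-g(z)-\|v^k\|\,\|y-z\|$. Therefore
\begin{equation}\label{two0}
\|x^{k+1}-y\|^2\le\|x^k-y\|^2
-2\alpha_k\left[\Delta_k+s_*-f(y)-g(z)-\|v^k\|\,\|y-z\|\right]+\alpha_k^2Q_k .
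\end{equation}
The choice $y=z=x^k$ gives the first inequality in \eqref{Qbounds}. Since
$g(x^k)-g(x^{k+1})\le\alpha_k\la w^k,u^k+v^k\ra$, we also have
$Q_k\le\|u^k+w^k\|^2-\|v^k-w^k\|^2$, which gives the others. Finally, $Q_k\ge0$ and
\eqref{step} imply $\alpha_kQ_k\le\gamma\Delta_kQ_k/\nu_k^2=2(1-q_k)\Delta_k$. Inserting
this in \eqref{two0} yields \eqref{two}.
\end{proof}

\begin{corollary}\label{fejer}
For all $k\in\NN$ and $x\in\dom(g)$,
\begin{equation}\label{one}
\tfrac12\|x^{k+1}-x\|^2\le\tfrac12\|x^k-x\|^2-\alpha_k\left[q_k\Delta_k-\Delta(x)\right].
\end{equation}
The iterates stay in $\mathbb B[x_*;R]$, and for all $k\le n$,
\begin{equation}\label{sums}
\sum_{i=0}^\infty\Delta_i^2\le\frac{(L+\rho)^2R^2}{\underline\gamma(2-\gamma)},
\qquad\quad \|x^n-x^k\|^2\le2\Delta_k\sum_{i=k}^{n-1}\alpha_i .
\end{equation}
\end{corollary}
\begin{proof}
Inequality \eqref{one} is \eqref{two} with $y=z=x$. With $x=x_*$ it shows that
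$\|x^k-x_*\|\le R$ and $(2-\gamma)\sum_i\alpha_i\Delta_i\le R^2$. Hence $\|u^i\|\le L$ and
$\alpha_i\ge\underline\gamma\Delta_i/(L+\rho)^2$, which gives the first bound in
\eqref{sums}. For the second, sum \eqref{one} over the indices $k,\dots,n-1$ with $x=x^k$.
\end{proof}

\subsection{Upper bounds}

Throughout this subsection $m$ is admissible, $(\hat y,\hat z)$ satisfies \eqref{adm}, and
$$
K:=\frac{R+\|x_*-\hat y\|}{\|\hat y-\hat z\|},\qquad
q:=2\theta(m)=1-\frac\gamma2\left(1-\frac{m^2}{L^2}\right).
$$
Note that $0<q\le1$, because $m\le\mu\le L$. The letter $C$ denotes positive constants
that depend only on $\underline\gamma,\gamma,L,\rho,m,K$ and may change from line to line.

A single coefficient $q_k$ can be as small as $\underline q$. This happens, for instance,
when $g=\delta_X$, $w^k=0$ and the forward step stays in $X$. Item {\bf(b)} below shows
that on average the coefficients are nevertheless at least $q$, up to a lower order term.

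\begin{lemma}\label{average}
The following hold.
\begin{itemize}
\item[{\bf(a)}] For all $k$, we have $\alpha_k\le C\Delta_k$, $\Delta_k\le C\alpha_k$ and
$\Delta_{k+1}\le C\Delta_k$.
\item[{\bf(b)}] For all $k<n$,
$$
\sum_{i=k}^{n-1}\alpha_i(q-q_i)\le C\Big(\Delta_k\sum_{i=k}^{n-1}\alpha_i\Big)^{1/2}.
$$
\end{itemize}
\end{lemma}
\begin{proof}
By Corollary~\ref{fejer}, $\|x^k-\hat y\|\le K\|\hat y-\hat z\|$ for all $k$.

\noindent{\bf(a)} From \eqref{adm} and the subgradient inequalities,
$$
m\|\hat y-\hat z\|\le f(x^k)-f(\hat y)+g(x^k)-g(\hat z)
\le\|u^k\|\,\|x^k-\hat y\|+\|w^k\|\,\|x^k-\hat z\|\le(K+1)\nu_k\|\hat y-\hat z\| .
$$
Thus $m/(K+1)\le\nu_k\le L+\rho$, which proves the first two claims. By \eqref{Qbounds},
$$
\Delta_{k+1}-\Delta_k\le\la u^{k+1}+w^{k+1},x^{k+1}-x^k\ra\le\nu_{k+1}\nu_k\alpha_k
\le C\Delta_k .
$$

\noindent{\bf(b)} We claim that
$$
\frac{Q}{\nu_i^2}\le1+\frac{Q-\|u^i\|^2}{L^2}\qquad\mbox{for all }Q\in[0,\nu_i^2].
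$$
Indeed, both sides are affine in $Q$. The inequality holds at $Q=0$ because
$\|u^i\|\le L$, and at $Q=\nu_i^2$ because $\|u^i\|\le\nu_i$. Apply it with $Q=Q_i$, and
use \eqref{Qq} and $m^2-\|v^i\|^2\le2m(m-\|v^i\|)$, to get
\begin{equation}\label{qq}
\alpha_i(q-q_i)\le\frac{\gamma\alpha_i}{2L^2}\left(Q_i-\|u^i\|^2+m^2\right)
\le\frac{\gamma}{L^2}\left[m\,\alpha_i(m-\|v^i\|)+g(x^i)-g(x^{i+1})\right].
\end{equation}
Inequality \eqref{two} at $(\hat y,\hat z)$, together with \eqref{adm}, gives
$$
\alpha_i(m-\|v^i\|)\,\|\hat y-\hat z\|\le\tfrac12\|x^i-\hat y\|^2-\tfrac12\|x^{i+1}-\hat y\|^2 .
$$
Since $\frac12\|x^k-\hat y\|^2-\frac12\|x^n-\hat y\|^2\le K\|\hat y-\hat z\|\,\|x^k-x^n\|$,
it follows that $\sum_{i=k}^{n-1}\alpha_i(m-\|v^i\|)\le K\|x^k-x^n\|$. Also
$g(x^k)-g(x^n)\le\la w^k,x^k-x^n\ra\le\rho\|x^k-x^n\|$. Summing \eqref{qq} therefore
yields
$$
\sum_{i=k}^{n-1}\alpha_i(q-q_i)\le\frac{\gamma(mK+\rho)}{L^2}\,\|x^k-x^n\|,
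$$
and the second bound in \eqref{sums} finishes the proof.
\end{proof}

In \eqref{one} the coefficient $q_i$ is multiplied by $\Delta_i$, and the two may be
correlated. So Lemma~\ref{average}(b) does not allow us simply to replace $q_i$ by $q$.
To overcome this, we cut the trajectory at its successive minima and arrange that all
the averaging is done against monotone weights.

\begin{lemma}\label{key}
Let $k\le n$, $\tau:=\sum_{i=k}^n\alpha_i$ and $p:=\frac{1-q}{1+q}$. Then
$$
\Delta_n\le C\left(\frac{\tau}{\alpha_n}\right)^{p}\min_{k\le i\le n}\Delta_i .
$$
\end{lemma}
\begin{proof}
{\em Step 1: successive minima.} Let $k_0$ minimize $\Delta_i$ over $k\le i\le n$. As long
as $k_j<n$, let $k_{j+1}$ minimize $\Delta_i$ over $k_j<i\le n$. This produces indices
$k_0<\dots<k_J=n$ whose levels $\ell_j:=\Delta_{k_j}$ are nondecreasing. If $J=0$ there is
nothing to prove. For $0\le j<J$, put $I_j:=\{k_j,\dots,k_{j+1}-1\}$ and
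$$
T_j:=\sum_{i\in I_j}\alpha_i,\qquad
P_j:=\sum_{i\in I_j}\alpha_iq_i\min\left\{1,\frac{\Delta_i}{\ell_{j+1}}\right\}.
$$
Summing \eqref{one} over $I_j$ gives, for all $x\in\dom(g)$,
\begin{equation}\label{blockineq}
\tfrac12\|x^{k_{j+1}}-x\|^2\le\tfrac12\|x^{k_j}-x\|^2-P_j\ell_{j+1}+T_j\Delta(x).
\end{equation}
The minimum in the definition of $P_j$ equals $\ell_j/\ell_{j+1}$ for $i=k_j$, and equals
$1$ for the other $i\in I_j$. By Lemma~\ref{average}(a),
$\ell_{j+1}\le\Delta_{k_j+1}\le C\ell_j$ and $\alpha_{k_j}\le C\ell_{j+1}$. As
$\underline q\le q_i\le1$, we conclude that
\begin{equation}\label{PT}
P_j\le T_j\le CP_j,\qquad\quad \sum_{i\in I_j}\alpha_iq_i-P_j\le C(\ell_{j+1}-\ell_j).
\end{equation}

\noindent{\em Step 2: weights.} Set $\sigma_J:=\alpha_n$. For $j=J-1,\dots,0$, let $t_j$ be
the unique solution in $(0,1)$ of $t\,\sigma_{j+1}=(1-t)^2P_j$, and define
$$
\xi_j:=\frac{t_j}{P_j}=\frac{(1-t_j)^2}{\sigma_{j+1}},\qquad
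r_j:=1-t_j+\xi_jT_j=1+\xi_j(T_j-P_j),\qquad \sigma_j:=\frac{r_j}{\xi_j}.
$$
By \eqref{PT}, $1\le r_j\le C$. Next,
$\sigma_j=T_j+\sigma_{j+1}/(1-t_j)=\sigma_{j+1}+T_j+(1-t_j)P_j$, and so
\begin{equation}\label{sigma}
\sum_{i=k_j}^n\alpha_i\le\sigma_j\le2\tau .
\end{equation}
We have $\xi_j\le1/\sigma_{j+1}$, and $1/\sigma_{j+1}\le\xi_{j+1}$ when $j+1<J$. Hence
\begin{equation}\label{xi}
0=:\xi_{-1}<\xi_0\le\xi_1\le\dots\le\xi_{J-1}\le1/\alpha_n .
\end{equation}

\noindent{\em Step 3: comparison points.} Define points of $\dom(g)$ by $z^0:=x^{k_0}$ and
$z^{j+1}:=(1-t_j)z^j+t_jx^{k_{j+1}}$, and let
$$
\Phi_j:=\Delta(z^j)+\frac{\|x^{k_j}-z^j\|^2}{2\sigma_j}\qquad(0\le j\le J).
$$
Use the convexity of $\Delta$, then \eqref{blockineq} with $x=z^j$ and the identity
$\xi_jP_j=t_j$:
\begin{align*}
\Phi_{j+1}&\le(1-t_j)\Delta(z^j)+t_j\ell_{j+1}+\frac{\xi_j}{2}\|x^{k_{j+1}}-z^j\|^2\\
&\le(1-t_j+\xi_jT_j)\Delta(z^j)+\frac{\xi_j}{2}\|x^{k_j}-z^j\|^2=r_j\Phi_j .
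\end{align*}
Clearly $\Phi_0=\ell_0$. Inequality \eqref{one} at the index $n$ with $x=z^J$ has a
nonnegative left side, which gives $\Phi_J\ge\underline q\,\Delta_n$. Therefore
\begin{equation}\label{prod}
\underline q\,\Delta_n\le\ell_0\prod_{j=0}^{J-1}r_j .
\end{equation}

\noindent{\em Step 4: the product.} Since $\sigma_j/\sigma_{j+1}=r_j/(1-t_j)^2$ and
$\log s\le s-1$,
\begin{align}
(1+q)\log r_j-(1-q)\log\frac{\sigma_j}{\sigma_{j+1}}
&=2q\log r_j+2(1-q)\log(1-t_j)\nonumber\\
&\le2q\,\xi_j(T_j-P_j)-2(1-q)\,\xi_jP_j=2\xi_j(qT_j-P_j).\label{logs}
\end{align}
Let $B_j:=\sum_{l=j}^{J-1}(qT_l-P_l)$. By \eqref{PT}, Lemma~\ref{average}(b) and
\eqref{sigma},
$$
B_j\le\sum_{i=k_j}^{n-1}\alpha_i(q-q_i)+C\ell_J\le C\sqrt{\ell_j\sigma_j}+C\ell_J
\le C\sqrt{\alpha_n/\xi_j},
$$
where the last step uses $\ell_j\le\ell_J=\Delta_n\le C\alpha_n$ and
$\alpha_n\le\sigma_j\le C/\xi_j$. Summation by parts and \eqref{xi} now give
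$$
\sum_{j=0}^{J-1}\xi_j(qT_j-P_j)=\sum_{j=0}^{J-1}(\xi_j-\xi_{j-1})B_j
\le C\sqrt{\alpha_n}\sum_{j=0}^{J-1}\frac{\xi_j-\xi_{j-1}}{\sqrt{\xi_j}}
\le2C\sqrt{\alpha_n\xi_{J-1}}\le2C .
$$
Summing \eqref{logs} over $j$, we obtain
$\prod_jr_j\le C(\sigma_0/\sigma_J)^p\le C(\tau/\alpha_n)^p$. Together with \eqref{prod},
this proves the lemma.
\end{proof}

We can now prove our first main result.

\begin{theorem}\label{upper}
Let $(x^k)_{k\in\NN}$ be generated by {\bf PSS Method} with the stepsizes \eqref{step}, and
suppose that $f$ and $g$ have no common minimizer.
\begin{itemize}
\item[{\bf(a)}] If $m$ is admissible then, for all $k\le n$,
\begin{equation}\label{main}
\Delta_n\le\frac{C}{(n-k+1)^{\theta(m)}}\Big(\sum_{i=k}^n\Delta_i^2\Big)^{1/2},
\end{equation}
where $C$ depends only on $\underline\gamma,\gamma,L,\rho,m,K$. In particular,
$\Delta_n\le CR\,(n+1)^{-\theta(m)}$ for all $n$.
\item[{\bf(b)}] $\lim_{k\to\infty}k^{\vartheta}\Delta_k=0$ for every $\vartheta<\theta(\mu)$.
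\item[{\bf(c)}] If $\mu$ is admissible, then $\lim_{k\to\infty}k^{\theta(\mu)}\Delta_k=0$.
\end{itemize}
\end{theorem}
\begin{proof}
{\bf(a)} Let $N:=n-k+1$, and let $\tau$ and $p$ be as in Lemma~\ref{key}. By
Lemma~\ref{average}(a), $\alpha_n\le C\Delta_n$ and $\min_{k\le i\le n}\Delta_i\le C\tau/N$.
Lemma~\ref{key} then gives $N\le C(\tau/\alpha_n)^{1+p}$. Since $1/(1+p)=(1+q)/2$, this
means that $\alpha_n\le CN^{-(1+q)/2}\tau$. By Lemma~\ref{average}(a) and the
Cauchy--Schwarz inequality,
$$
\Delta_n\le CN^{-(1+q)/2}\sum_{i=k}^n\Delta_i\le CN^{-q/2}\Big(\sum_{i=k}^n\Delta_i^2\Big)^{1/2},
$$
which is \eqref{main}. The particular case follows from \eqref{sums} with $k=0$.

\noindent{\bf(b)} and {\bf(c)} Take $k=\lfloor n/2\rfloor$ in \eqref{main}. The tails of
the series in \eqref{sums} tend to zero, so $n^{\theta(m)}\Delta_n\to0$ for every
admissible $m$. This proves {\bf(c)}. Item {\bf(b)} follows from Fact~\ref{fact} by letting
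$m\uparrow\mu$.
\end{proof}

The bound $\rho$ of {\bf A2} affects the constant but not the exponent. For the two
standard examples, Theorem~\ref{upper} reads as follows.

\begin{corollary}
Let $f:\HH\to\RR$ be convex and $L$-Lipschitz, and let $\gamma_k\equiv1$.
\begin{itemize}
\item[{\bf(a)}] If $g=\delta_X$ and $\inf_\HH f<\min_Xf$, then $\mu>0$, and Polyak's
projected subgradient method satisfies $\Delta_k=o(k^{-\vartheta})$ for every
$\vartheta<\frac14(1+\mu^2/L^2)$.
\item[{\bf(b)}] If $g=\lambda\|\cdot\|$ with $\lambda>0$ and \eqref{prob} has a nonzero
solution, then $\Delta_k=o\big(k^{-(1+\lambda^2/L^2)/4}\big)$.
\end{itemize}
\end{corollary}

\subsection{Lower bounds}

Fix $L>0$ and $\gamma\in(0,2)$. In all the examples below $\gamma_k\equiv\gamma$,
$w^k\equiv0$, and $g$ is the indicator function of a half-space. They are therefore runs
of Polyak's projected subgradient method. We assemble them from finite pieces.

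\begin{definition}
Let $0\le m<L$ and $N\ge1$. An $(m,N)$-block consists of a Euclidean space $E$, a convex
$\sqrt{L^2-m^2}$-Lipschitz function $h:E\to\RR$ with $h(0)=0$, and points
$y^0,\dots,y^N\in E$ at which $h$ is positive, such that $\|y^0\|\le4$ and
\begin{equation}\label{blockstep}
y^{j+1}=y^j-\frac{\gamma\,h(y^j)}{m^2+\|\zeta^j\|^2}\,\zeta^j
\quad\mbox{for some }\zeta^j\in\partial h(y^j)\qquad(0\le j<N).
\end{equation}
\end{definition}

\begin{lemma}\label{block}
There is an absolute constant $c>0$ such that the following hold for all $N\ge1$.
\begin{itemize}
\item[{\bf(a)}] For every $m\in[0,L)$ there is an $(m,N)$-block in $\RR^{N+2}$ with $h$
positively homogeneous, $\|y^0\|=1$, $h(-y^0)<0$ and
$h(y^N)\ge c\sqrt{L^2-m^2}\;N^{-\theta(m)}$.
\item[{\bf(b)}] There is a $(0,N+1)$-block in $\RR^2$ with $h(y^{N+1})\ge\gamma L/2$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf(a)} Let $e_0,\dots,e_{N+1}$ be an orthonormal basis. We define vectors $a^j$ and $b^j$
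backwards, writing $V_j:=\|b^j\|^2$. Put $a^N:=e_N$, $b^N:=e_N+e_{N+1}$ and, for
$j=N-1,\dots,0$,
$$
\omega_j:=\sqrt{1-1/V_{j+1}},\qquad a^j:=\omega_je_j-\frac{b^{j+1}}{V_{j+1}},\qquad
b^j:=b^{j+1}+\frac{2}{\omega_j}\,e_j .
$$
Both $a^j$ and $b^j$ lie in the span of $e_j,\dots,e_{N+1}$. Backward induction gives
$$
\|a^j\|=1,\qquad\la a^i,b^j\ra=1\ \ (i\ge j),\qquad\la a^i,a^j\ra=-\frac1{V_{j+1}}\ \ (i>j),
$$
together with $V_N=2$ and $V_j=V_{j+1}+4+4/(V_{j+1}-1)$. Thus $V_j$ decreases in $j$, and
$$
4n+2\le V_{N-n}\le4n+2+\sum_{i=0}^{n-1}\frac4{4i+1}\le4n+7+\log(n+1).
$$
It follows, with absolute implied constants, that
\begin{equation}\label{V}
V_0=\mathcal O(N),\qquad\sum_{j=1}^N\frac1{V_j}=\frac14\log N+\mathcal O(1),\qquad
\sum_{j=1}^N\frac1{V_j^2}=\mathcal O(1).
\end{equation}
Let $\gamma':=\gamma(1-m^2/L^2)\in(0,2)$, $d_0:=V_0^{-1/2}$, $y^0:=d_0b^0$, and
$$
y^{j+1}:=y^j-\gamma'd_ja^j,\qquad d_{j+1}:=\left(1+\frac{\gamma'}{V_{j+1}}\right)d_j
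\qquad(0\le j<N).
$$
We have $\la a^i,y^0\ra=d_0$ for all $i$. For $j<N$ and every $i$, the monotonicity of $V$
shows that $\la a^i,a^j\ra\ge-1/V_{j+1}$, with equality if $i>j$. Hence
$\la a^i,y^{j+1}-y^j\ra\le d_{j+1}-d_j$, with equality if $i>j$. By induction,
$\la a^i,y^j\ra\le d_j$ for all $i$ and $j$, with equality if $i\ge j$.

Now define $h(y):=\sqrt{L^2-m^2}\,\max_i\la a^i,y\ra$. Then $h(-y^0)<0$ and
$h(y^j)=\sqrt{L^2-m^2}\,d_j>0$. Moreover $\zeta^j:=\sqrt{L^2-m^2}\,a^j$ belongs to
$\partial h(y^j)$ and satisfies \eqref{blockstep}. Finally, \eqref{V} and the inequality
$\log(1+s)\ge s-s^2/2$ for $s\ge0$ give
$d_N\ge cN^{-1/2+\gamma'/4}=cN^{-\theta(m)}$.

\smallskip
\noindent{\bf(b)} Put $\beta_j:=1+\gamma(N-j)/N$ for $0\le j\le N$. Consider the following
affine functions of $(s,s')\in\RR^2$:
$$
A_j:=e^{-\gamma j}\left(s-\beta_j+\tfrac1N\right)\ \ (0\le j<N),\qquad
A_N:=\frac{e^{-\gamma N}s}{N},\qquad A_{N+1}:=\frac{s'-s}{2}.
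$$
The function $h:=L\max_jA_j$ is $L$-Lipschitz, and $h(0)=0$. Let $y^i:=(\beta_i,1)$ for
$i\le N$, and $y^{N+1}:=(1-\gamma,1)$. For $i,j\le N$ we have $A_{N+1}(y^i)\le0$ and
$$
A_j(y^i)\le\frac{e^{-\gamma j}\left(1+\gamma(j-i)\right)}{N}\le\frac{e^{-\gamma i}}{N}=A_i(y^i).
$$
So $\zeta^i:=L\nabla A_i\in\partial h(y^i)$, and \eqref{blockstep} holds with $m=0$. Lastly,
$h(y^{N+1})\ge LA_{N+1}(y^{N+1})=\gamma L/2$.
\end{proof}

\begin{remark}
One block already shows that the bound $CR(n+1)^{-\theta(m)}$ of Theorem~\ref{upper}(a)
has the right order at every horizon, for $0<m<L$. Take $h$ from Lemma~\ref{block}(a),
and on $\RR\times\RR^{N+2}$ let $f(t,y):=mt+\max\{h(y),0\}$ and $g:=\delta_{\{t\ge0\}}$.
Then $x^j:=(0,y^j)$, $0\le j\le N$, are iterates of the method, and
$\Delta_N\ge c\sqrt{L^2-m^2}\,N^{-\theta(m)}$. With $x_*=\hat z=0$ and $\hat y=(-1,0)$, the
parameters $\mu=m$, $R=1$, $K=2$ and $\rho=0$ do not depend on $N$.
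\end{remark}

The next lemma places infinitely many blocks in a single problem.

\begin{lemma}\label{glue}
For each $r\ge1$ let $(E_r,h_r,y_r^0,\dots,y_r^{N_r})$ be an $(m_r,N_r)$-block, and suppose
that $m_r\to\bar m$. On the Hilbert sum $\HH:=\RR\oplus E_1\oplus E_2\oplus\cdots$, with
points $(t,y)=(t,y_1,y_2,\dots)$, define
$$
f(t,y):=\sup_{r\ge1}\left\{m_rt+2^{-r}h_r(2^ry_r)\right\},\qquad g:=\delta_{\{t\ge0\}} .
$$
Then $f$ is convex and $L$-Lipschitz, $0\in S_*$, $s_*=0$ and $\mu\le\bar m$. Moreover,
there are an infinite run of {\bf PSS Method} and indices $n_r\ge N_r$ such that
$\Delta_{n_r}\ge2^{-r}h_r(y_r^{N_r})$ for all $r$.
\end{lemma}
\begin{proof}
The function $f$ is a supremum of convex $L$-Lipschitz functions that vanish at $0$. For
fixed $y$ we have $|2^{-r}h_r(2^ry_r)|\le L\|y_r\|\to0$ as $r\to\infty$. This has two
consequences. First, $f(t,y)\ge\bar mt$, so that $0\in S_*$, $s_*=0$ and
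$(\bar m,0)\in\partial f(0)$. As $(-\bar m,0)\in\partial g(0)$, we get $\mu\le\bar m$.
Second, the supremum defining $f(0,y)$ is attained whenever it is positive.

Start at $x^0:=(0,2^{-1}y_1^0,2^{-2}y_2^0,\dots)$. Given $x^k=(0,y)$ with $\Delta_k>0$,
select an index $r$ attaining the supremum and a vector $\zeta\in\partial h_r(2^ry_r)$. Let
$u^k$ have first coordinate $m_r$, component $\zeta$ in $E_r$, and all other components
zero. Then $u^k\in\partial f(x^k)$. In the resulting step the projection returns $t$ to
$0$, and only the component $y_r$ changes: the point $2^ry_r$ moves by the rule
\eqref{blockstep}. We may therefore use the subgradients $\zeta_r^0,\dots,\zeta_r^{N_r-1}$
of the $r$-th block the first $N_r$ times that $r$ is selected. After $j\le N_r$ such
selections, $y_r=2^{-r}y_r^j$.

At any time some block has not yet been selected, so $\Delta_k>0$ and the run is
infinite. By \eqref{sums}, $\Delta_k\to0$. If some $r$ were selected only $j<N_r$ times in
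total, we would have $\Delta_k\ge2^{-r}h_r(y_r^j)>0$ for all large $k$, a contradiction.
Let $x^{n_r}$ be the iterate produced by the $N_r$-th selection of $r$. Then $n_r\ge N_r$
and $\Delta_{n_r}\ge2^{-r}h_r(y_r^{N_r})$.
\end{proof}

Our second main result shows that Theorem~\ref{upper} is optimal.

\begin{theorem}\label{lower}
Let $\gamma\in(0,2)$, $L>0$ and $\bar m\in[0,L]$, and let $(\varepsilon_k)_{k\in\NN}$ be any
positive sequence tending to zero. In each of the following cases there are a problem
\eqref{prob} on $\ell_2$, with $f$ convex and $L$-Lipschitz, $g$ the indicator function of
a half-space, $S_*\ne\emptyset$ and $\mu=\bar m$, and a run of {\bf PSS Method} with
$\gamma_k\equiv\gamma$ and $w^k\equiv0$, having the stated property.
\begin{itemize}
\item[{\bf(a)}] If $0<\bar m\le L$: $\ \Delta_k\ge k^{-\theta(\mu)+\varepsilon_k}$ for
infinitely many $k$.
\item[{\bf(b)}] If $0<\bar m<L$: $\ \mu$ is admissible, and
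$\Delta_k\ge\varepsilon_kk^{-\theta(\mu)}$ for infinitely many $k$.
\item[{\bf(c)}] If $\bar m=0$: $\ \Delta_k\ge\varepsilon_k$ for infinitely many $k$.
\end{itemize}
\end{theorem}
\begin{proof}
{\bf(a)} and {\bf(b)} For {\bf(a)} take $m_r:=(1-2^{-r})\bar m$ and
$\psi_k:=k^{-\theta(\bar m)+\varepsilon_k}$. For {\bf(b)} take $m_r:=\bar m$ and
$\psi_k:=\varepsilon_kk^{-\theta(\bar m)}$. In both cases $m_r<L$, and
$k^{\theta(m_r)}\psi_k\to0$ as $k\to\infty$ for each fixed $r$. Choose $N_r\ge r$ such that
$$
\psi_k\le2^{-r}c\sqrt{L^2-m_r^2}\;k^{-\theta(m_r)}\qquad\mbox{for all }k\ge N_r .
$$
Apply Lemma~\ref{glue} to the $(m_r,N_r)$-blocks of Lemma~\ref{block}(a). Since
$n_r\ge N_r$, we obtain $\Delta_{n_r}\ge\psi_{n_r}$ for all $r$, and $n_r\to\infty$.

It remains to identify $\mu$. Fix $r_0\ge1$, and let $y$ have components $-\kappa y_r^0$
for $r<r_0$ and $0$ for $r\ge r_0$. Each $h_r$ is positively homogeneous with
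$h_r(-y_r^0)<0$, and $(m_r)$ is nondecreasing. Hence $f(-1,y)\le-m_{r_0}$ for large
$\kappa$. The pair $\hat y=(-1,y)$, $\hat z=(0,y)$ then shows that $m_{r_0}$ is admissible.
By Fact~\ref{fact} and Lemma~\ref{glue}, $\mu=\bar m$. In case {\bf(b)} this number is
admissible.

\noindent{\bf(c)} Choose $N_r\ge r+1$ such that $\varepsilon_k\le2^{-r-1}\gamma L$ for all
$k\ge N_r$, and apply Lemma~\ref{glue} to the $(0,N_r)$-blocks of Lemma~\ref{block}(b).
\end{proof}

\begin{remark}\label{rem-zero}
Item {\bf(c)} is caused by denominators that become arbitrarily small. Suppose instead
that $\inf_k\nu_k>0$ along a given run. Then Lemma~\ref{average}(a) holds with constants
depending on this infimum, and Lemma~\ref{average}(b) is trivial for $q=\underline q$. The
proofs of Lemma~\ref{key} and Theorem~\ref{upper} then give
$\Delta_k=o(k^{-(2-\gamma)/4})$, even if $\mu=0$. For $\gamma=1$ this is the exponent $1/4$
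of \cite{ZG2}. By Item {\bf(c)}, a bound of that order cannot hold for all Lipschitz
convex problems when the denominator is the actual $\|u^k\|^2$.
\end{remark}

\begin{remark}\label{rem-den}
By \eqref{Qbounds}, Corollary~\ref{fejer}, and hence \eqref{liminf}, remain valid if $\nu_k$
is replaced by $\|u^k+w^k\|$ in \eqref{step} and \eqref{Qq}. Theorem~\ref{upper} does not.
To see this, take the example of Item {\bf(c)}, where $f$ does not depend on $t$. Add the
linear function $t$ to $f$, and choose $w^k:=(-1,0)\in\partial g(x^k)$. The new problem has
$\mu=1$, while $u^k+w^k$ equals the old subgradient. The modified method thus produces the
old iterates, and their errors converge arbitrarily slowly.
\end{remark}

Theorems~\ref{upper} and~\ref{lower} combine into the answer to our question.

\begin{corollary}
Given $\gamma\in(0,2)$, $L>0$ and $\mu\in[0,L]$, let $\Theta$ be the supremum of the numbers
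$\vartheta$ such that $\Delta_k=\mathcal O(k^{-\vartheta})$ for every run of
{\bf PSS Method} on every problem with these parameters. Then
$$
\Theta=\left\{\begin{array}{ll}
\displaystyle\frac12-\frac\gamma4\left(1-\frac{\mu^2}{L^2}\right),&\mbox{if }\mu>0,\\[2.5ex]
0,&\mbox{if }\mu=0 .\end{array}\right.
$$
\end{corollary}

\section{Final Remarks}\label{sec3}

The lower limit in \eqref{liminf} is in general not a limit. The whole sequence of errors
still converges polynomially whenever $f$ and $g$ have no common minimizer, and the split
denominator in \eqref{step} is essential for this. The conflict between the two functions
has two effects. It keeps the denominator away from zero, which gives the exponent
$(2-\gamma)/4$. It also forces the backward subgradients $v^k$ to have norm at least $\mu$
on average over long windows, which adds $\gamma\mu^2/(4L^2)$.

Our lower bounds use a dimension that is infinite or grows with the horizon. They are
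therefore sharp for Hilbert spaces and for dimension-free estimates, and we do not claim
that they are sharp in a fixed finite dimension. They also use $w^k=0$. When $\|w^k\|$
must stay away from zero, as for a differentiable regularizer, the steps are shorter.
Theorem~\ref{upper} still applies in that case, but the optimal exponent for this smaller
class remains to be found.

\begin{thebibliography}{99}

\bibitem{BaC} H.H. Bauschke and P.L. Combettes. {\em Convex Analysis and Monotone Operator
Theory in Hilbert Spaces}. Springer, New York, 2011.

\bibitem{BC} J.Y. Bello Cruz. On proximal subgradient splitting method for minimizing the
sum of two nonsmooth convex functions. {\em Set-Valued Var. Anal.} 25 (2017), 245--263.
arXiv:1410.5477.

\bibitem{BCCP} G. Beretta, T. Cesari, R. Colomboni and A. Paudice. A minimax analysis of
the last iterate of the subgradient method in finite dimension. arXiv:2607.15980, 2026.

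\bibitem{HLPR} N.J.A. Harvey, C. Liaw, Y. Plan and S. Randhawa. Tight analyses for
non-smooth stochastic gradient descent. In {\em Conference on Learning Theory}, 2019.

\bibitem{Lee} J. Lee. Projection compensates for an overestimated Polyak target.
arXiv:2612.04757, 2026.

\bibitem{LRVZ} J. Lin, L. Rosasco, S. Villa and D.-X. Zhou. Modified Fej\'er sequences and
applications. {\em Comput. Optim. Appl.} 71 (2018), 95--113.

\bibitem{Polyak} B.T. Polyak. Minimization of unsmooth functionals. {\em USSR Comput. Math.
Math. Phys.} 9 (1969), 14--29.

\bibitem{SZ} O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth
optimization: convergence results and optimal averaging schemes. In {\em International
Conference on Machine Learning}, 2013.

\bibitem{ZG1} M. Zamani and F. Glineur. Exact convergence rate of the last iterate in
subgradient methods. arXiv:2307.11134, 2023.

\bibitem{ZG2} M. Zamani and F. Glineur. Exact convergence rate of the subgradient method by
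using Polyak step size. arXiv:2407.15195, 2024.

\end{thebibliography}
\end{document}
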